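# Set-based State Estimation with Learned Models: Consistency for All Time, and Nearly Smallest Sets for Detectable Systems under Small Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. proved that their zonotopic filter, GP-ZKF, contains the state of a system with learned nonlinear models throughout a finite horizon $T$, with probability at least $1-\delta$. Their theorem does not bound the size of the sets. Under their assumptions, which include Gaussian noise, we construct a Kalman-type estimator that has this guarantee over an infinite horizon and under output feedback.

We then determine how small such sets can be. Let $z=\sqrt{2\ln(T/\delta)}$, let both noise levels be of order $\lambda$, and let $\bar\epsilon$ bound the model error. Suppose that the system is smooth and uniformly detectable in the region where it operates, and that $\lambda z$, $\bar\epsilon$ and the initial set are small. Put $\Gamma=\ln z/z+\bar\epsilon/\lambda+\lambda z^2$. After a transient, and outside an event of probability at most $2\delta$, our set lies in the filter's covariance ellipsoid scaled by $z+O(\Gamma)$. At most time steps, every consistent convex estimate contains that ellipsoid scaled by $z-O(\Gamma)$, even if it uses the true model. For Matérn models of smoothness $\nu>2$, learned from $n\le\mathrm{poly}(T/\delta)$ non-adaptive samples in $p$ dimensions, the optimal worst-case radius in this regime has order $\lambda z+n^{-\nu/p}$.

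## I. Introduction

A robot that acts on a set-valued state estimate needs the set to contain the true state, or its actions may be unsafe. It also needs the set to be small, or no action may be certifiably safe. With learned models, both needs must be met under learning errors (epistemic uncertainty) and noise (aleatoric uncertainty).

Li, Stouraitis, Gienger, Vijayakumar and Shah [1] addressed the first need. Their main theorem says that GP-ZKF, which learns both models by Gaussian process (GP) regression, is $\delta$-consistent over a finite horizon. An estimator that returns the whole state space has the same property. This work strengthens their guarantee and supplies upper and lower bounds on size.

Earlier work follows two paradigms. In the *stochastic* paradigm, the extended Kalman filter (EKF) has been combined with GP models [2]. Its stability [3], small-noise efficiency [4] and error concentration [5], [6] have been studied for known models. High-probability tubes are available for stochastic trajectories [7] and for input-to-state stable observers [8].

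In the *set-based* paradigm, mixed filters propagate a Gaussian error together with a bounded one [9], [10]. Recent conformal [11] and scenario-based [12] estimators cover the state over a finite horizon, and [12] also certifies a diameter. These two methods allow non-Gaussian noise, but they need trajectories sampled from the deployment distribution. Error bounds also exist for GP-based moving horizon estimation [13]. To our knowledge, none of these results identifies the smallest consistent sets for a nonlinear system.

Our estimator, the GP Shift-certified Kalman Filter (GP-SKF), scales an EKF ellipsoid by a computable factor. The difficulty is that the EKF gains depend on past noise, so its error need not be Gaussian. We shift the hidden trajectory while holding the measurements fixed. One change of measure then proves both that our sets are large enough and that other sets cannot be much smaller.

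Our contributions are as follows.

- GP-SKF is $\delta$-consistent for all time and under output feedback, with no assumption beyond those of [1] (Theorem 1).
- For smooth detectable systems with small noise, model error and initial set, we bound its size (Theorem 2). We also prove a lower bound, by set inclusion, for every consistent convex estimator on every such system (Theorem 3). The bounds match to first order when $\Gamma=o(z)$.
- In the same regime, we find the optimal order of the epistemic contribution for Matérn models with $\nu>2$ and polynomially many non-adaptive samples (Theorem 4).

Sections II–IV give the background, system and problem. Section V presents the method and Section VI its guarantees. Section VII shows that GP-ZKF can be wider than GP-SKF by an arbitrarily large factor.

## II. Background

*Nomenclature:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $e_j$ for the coordinate vectors, and $\mathbb B$ for the closed unit ball of $\mathbb R^{n_x}$. The symbol $\nabla$ denotes the Jacobian with respect to the state.

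### A. Ellipsoids and Zonotopes

Our estimates are ellipsoids $\hat x+S\mathbb B$. A zonotope is an affine image of a cube. The ball is a limit of zonotopes, so one fixed zonotope $Z\supset\mathbb B$ approximates it within any prescribed factor greater than one. Reporting $\hat x+SZ$ gives zonotopic estimates, as in [1], at the cost of that factor.

### B. Gaussian Processes and Confidence Intervals

**Lemma 1** (see [1, Lemma 1]). *Let $\psi$ have norm at most $B$ in a reproducing kernel Hilbert space (RKHS), and let it be observed with i.i.d. Gaussian noise. Let $\mu_j,\sigma_j$ be the GP posterior mean and standard deviation of output $j$, and let $\gamma$ be the information capacity. With probability at least $1-\alpha$, for all inputs and all $j$,*
$$|\psi_j-\mu_j|\le\big(B+\sqrt{2(\gamma+\ln(1/\alpha))}\big)\sigma_j .$$

### C. Gaussian Noise Bound

**Lemma 2** (Gaussian concentration). *A standard Gaussian vector $\xi\in\mathbb R^k$ satisfies $|\xi|\le\sqrt k+\sqrt{2\ln(1/\alpha)}$ with probability at least $1-\alpha$.*

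## III. System Formulation

For $t\ge1$, the state $x_t\in\mathbb R^{n_x}$ and the measurement $y_t\in\mathbb R^{n_y}$ obey
$$x_t=d(x_{t-1},u_{t-1})+w_{t-1},\qquad y_t=h(x_t,u_t)+v_t. \tag{1}$$
Here $d=f+g$, where $f$ is known and $g,h$ are learned. We abbreviate $d_t=d(\cdot,u_{t-1})$ and $h_t=h(\cdot,u_t)$. The noise levels $\lambda_w,\lambda_v>0$ are known. The vectors $\xi_t=(w_{t-1}/\lambda_w,\,v_t/\lambda_v)$ are i.i.d. standard Gaussian. The initial state is a fixed point of a known ball $\hat x_0+r_0\mathbb B$.

Let $\mathcal Y_t$ be the information in the training data, any auxiliary randomization, and $y_1,\dots,y_t$. The sequence $(\xi_t)$ is independent of $\mathcal Y_0$. The control $u_t\in\mathcal U$ is $\mathcal Y_{t-1}$-measurable, and $u_0$ is $\mathcal Y_0$-measurable. This permits output feedback.

**Assumption 1.** Training yields measurable models $\hat d,\hat h$ and error bars $\epsilon^d,\epsilon^h$. The event $\mathcal M$ that $|d-\hat d|\le\epsilon^d$ and $|h-\hat h|\le\epsilon^h$ everywhere has probability at least $1-\delta/2$.

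**Assumption 2.** A known measurable function $L(x,r)$ is a Lipschitz constant for $\nabla d$ and $\nabla h$ on $x+r\mathbb B$, for every control.

The hypotheses of [1] imply both assumptions. Lemma 1 with $\alpha=\delta/4$ gives the first. For the second, [1] takes $\mathcal U$ compact and takes $f$ and the kernels twice continuously differentiable. The RKHS norm bound then bounds the second derivatives of $g,h$ on compact sets [14, Cor. 4.36].

## IV. Problem Definition

**Definition 1** (after [1]). Let $T\le\infty$. An estimator with $\mathcal Y_t$-measurable sets $\hat X_t$ is *$\delta$-consistent up to $T$* if
$$\Pr[x_t\in\hat X_t\text{ for all integers }1\le t\le T]\ge1-\delta .$$

**Problem Statement.** Find an estimator that is $\delta$-consistent up to $T=\infty$, and compare its sets with those of every other $\delta$-consistent estimator.

## V. Method

We use the probability budgets
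$$\delta_t=\frac{\delta}{10(t+1)\ln^2(t+1)} .$$
For a known finite horizon, $\delta_t=\delta/(4T)$ may be used instead. In both cases $\sum_t\delta_t\le\delta/4$. Define
$$\chi_t=\sqrt{n_x+n_y}+\sqrt{2\ln(1/\delta_t)},\qquad
z_t=\min\{q\ge4:\ q^{-n_x}\exp(q^2/2-2)\ge1/\delta_t\}. \tag{2}$$

We linearize by finite differences with a step $\tau>0$, so the learned models need not be smooth. For $\psi\in\{d_t,h_t\}$, let $J^\psi(x)$ have columns $(\hat\psi(x+\tau e_j)-\hat\psi(x))/\tau$. Put
$$G^\psi(x,r)=\sqrt{n_x}\Big(\max_j\frac{\epsilon^\psi(x)+\epsilon^\psi(x+\tau e_j)}{\tau}+L(x,\tau)\tau\Big)+L(x,r)r .$$
On $\mathcal M$, Taylor's theorem gives $\|\nabla\psi-J^\psi(x)\|\le G^\psi(x,r)$ on $x+r\mathbb B$. Hence, for $x',x''$ in that ball,
$$|\psi(x')-\psi(x'')-J^\psi(x)(x'-x'')|\le G^\psi(x,r)\,|x'-x''|. \tag{3}$$

The filter starts from $\hat x_0$, $r_0$, $P_0=S_0=0$ and $b_0=0$. Each step has three phases.

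### A. Phase 1: Prediction

Let $A_t=J^{d_t}(\hat x_{t-1})$ and $G^d_t(r)=G^{d_t}(\hat x_{t-1},r)$. At $t=1$ only, set $A_1=0$ and add $\|J^{d_1}(\hat x_0)\|$ to $G^d_1$, which preserves (3). Compute
$$\bar x_t=\hat d_t(\hat x_{t-1}),\qquad \bar P_t=A_tP_{t-1}A_t^\top+\lambda_w^2I,$$
$$a^d_t=\epsilon^{d_t}(\hat x_{t-1})+G^d_t(r_{t-1})r_{t-1},\qquad \bar r_t=\|A_t\|r_{t-1}+a_t^d+\lambda_w\chi_t .$$

### B. Phase 2: Measurement

Let $H_t=J^{h_t}(\bar x_t)$ and $G^h_t(r)=G^{h_t}(\bar x_t,r)$. Compute
$$P_t=(\bar P_t^{-1}+H_t^\top H_t/\lambda_v^2)^{-1},\qquad
\hat x_t=\bar x_t+P_tH_t^\top\big(y_t-\hat h_t(\bar x_t)\big)/\lambda_v^2,$$
$$a^h_t=\epsilon^{h_t}(\bar x_t)+G^h_t(\bar r_t)\bar r_t .$$
Thus $(\hat x_t,P_t)$ is an EKF for the learned models. Write
$$S_t=P_t^{1/2},\qquad E_t(R)=\hat x_t+RS_t\mathbb B .$$

### C. Phase 3: Correction

This phase chooses the scale $R$. Define
$$M_t=S_t\bar P_t^{-1}A_tS_{t-1},\qquad N_t=\big[\lambda_wS_t\bar P_t^{-1},\ -S_tH_t^\top/\lambda_v\big].$$
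The covariance recursions give
$$M_tM_t^\top+N_tN_t^\top=I. \tag{4}$$
Let $\rho_t=\|M_t\|\le1$ and $\rho_{s,t}=\rho_{s+1}\cdots\rho_t$, with $\rho_{t,t}=1$. Put
$$b_t=\rho_tb_{t-1}+\|N_t\|\,(a^d_t/\lambda_w+a^h_t/\lambda_v),$$
$$j_s(q)=\frac{\|S_{s-1}\|}{\lambda_w}G^d_s\big(r_{s-1}+q\|S_{s-1}\|\big)+\frac{\|S_s\|}{\lambda_v}G^h_s\big(\bar r_s+q\|S_s\|\big),$$
$$\omega_t(q)=\sum_{s=1}^t\rho_{s,t}\,j_s(q),\qquad \omega_t=\omega_t(z_t).$$
GP-SKF returns
$$\hat X_t=E_t(R_t),\qquad R_t=z_t+\omega_t(2\chi_t+2z_t+\omega_tz_t)+b_t, \tag{5}$$
and sets $r_t=\|S_t\|R_t$.

With the finite-horizon budgets, $\omega_t=\rho_t\omega_{t-1}+j_t(z_1)$. With the other budgets and a constant $L$, the function $j_s$ is affine, so two such scalar recursions suffice. In these cases the cost per step does not grow with $t$.

Three lemmas explain (5). Define
$$\tilde x_t=S_t^{-1}(x_t-\hat x_t),\qquad \zeta_0=0,\qquad \zeta_t=M_t\zeta_{t-1}+N_t\xi_t .$$
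Let $\mathcal I_t$ be the event that $\mathcal M$ holds, $|\xi_s|\le\chi_s$ for $s\le t$, and $|x_s-\hat x_s|\le r_s$ for $s<t$. The first lemma separates noise from bounded errors, as in [9], [10].

**Lemma 3.** *On $\mathcal I_t$, we have $|x_s-\bar x_s|\le\bar r_s$ for $s\le t$, and $|\tilde x_t-\zeta_t|\le b_t$.*

*Proof.* By (3),
$$x_s-\bar x_s=A_s(x_{s-1}-\hat x_{s-1})+w_{s-1}+\alpha^d_s,\qquad|\alpha^d_s|\le a^d_s .$$
This proves the first claim. A second use of (3) gives
$$y_s-\hat h_s(\bar x_s)=H_s(x_s-\bar x_s)+v_s+\alpha_s^h,\qquad|\alpha^h_s|\le a^h_s .$$
Since $I-P_sH_s^\top H_s/\lambda_v^2=P_s\bar P_s^{-1}$, we obtain
$$\tilde x_s=M_s\tilde x_{s-1}+N_s\big(\xi_s+(\alpha^d_s/\lambda_w,\ \alpha^h_s/\lambda_v)\big).$$
The first term is absent at $s=1$ because $A_1=0$. Subtract the recursion for $\zeta_s$ and take norms. ∎

Identity (4) alone does not give $\zeta_t$ standard Gaussian tails. For example, in the plane, let $M_t$ project onto the line through $\zeta_{t-1}$ and let $N_t$ inject noise orthogonally. Then $\mathbb E|\zeta_t|^2$ grows linearly. We must use the fact that the gains see the noise only through the measurements.

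For a shift $\Delta=(\Delta_1,\dots,\Delta_t)$, with $\Delta_0=0$, put
$$\xi_s^\Delta=\Big(\frac{x_s+\Delta_s-d_s(x_{s-1}+\Delta_{s-1})}{\lambda_w},\ \frac{y_s-h_s(x_s+\Delta_s)}{\lambda_v}\Big),\qquad
\Lambda_t(\Delta)=\frac12\sum_{s=1}^t\big(|\xi_s|^2-|\xi_s^\Delta|^2\big).$$
Thus $\xi^\Delta$ is the noise that would produce the shifted states and the same measurements. Likelihood ratios of this kind underlie the Bobrovsky–Zakai bound on mean-square error [15].

**Lemma 4.** *Let $\Delta$ be $\mathcal Y_t$-measurable. Let $F\ge0$ be a measurable function of the states $x_{1:t}$, which may also depend on $\mathcal Y_t$. Then*
$$\mathbb E\big[\exp(\Lambda_t(\Delta))\,F(x_{1:t}+\Delta)\big]=\mathbb E[F(x_{1:t})].$$

*Proof.* Given $\mathcal Y_0$, the density of $(x_{1:t},y_{1:t})$ is a constant times $\exp(-\frac12\sum_s|\xi_s|^2)$, where $\xi_s$ is read from (1). Fixing $y_{1:t}$ fixes the controls and $\Delta$. The claim is then the translation invariance of the integral over $x_{1:t}$. ∎

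We now choose shifts adapted to the filter. Given $t$ and $\theta\in\mathbb R^{n_x}$, set $\theta_t=\theta$ and $\theta_{s-1}=M_s^\top\theta_s$. For $0\le k<t$, define
$$\Delta^{\theta,k}_s=S_s\theta_s\quad(k<s\le t),\qquad\Delta_s^{\theta,k}=0\quad(s\le k).$$

**Lemma 5.** *Let $|\theta|\le q$, and put*
$$\omega=\omega_t(q)+\sum_{s=1}^k\rho_{s,t}+\rho_{k,t}\|A_{k+1}S_k\|/\lambda_w .$$
*In particular, $\omega=\omega_t(q)$ when $k=0$. On $\mathcal I_t$,*
$$\Lambda_t(\Delta^{\theta,k})\ge-\theta^\top\zeta_t-\tfrac12|\theta|^2-|\theta|\,\omega\,(\chi_t+q+\omega q/2).$$

*Proof.* We have $S_{s-1}\theta_{s-1}=P_{s-1}A_s^\top\bar P_s^{-1}S_s\theta_s$ and $\bar P_s-A_sP_{s-1}A_s^\top=\lambda_w^2I$. Therefore
$$\Big(\frac{S_s\theta_s-A_sS_{s-1}\theta_{s-1}}{\lambda_w},\ -\frac{H_sS_s\theta_s}{\lambda_v}\Big)=N_s^\top\theta_s. \tag{6}$$
Also $\theta_0=0$. Telescoping with (4) and the recursion for $\zeta_s$ gives
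$$\sum_s|N_s^\top\theta_s|^2=|\theta|^2,\qquad \sum_s\xi_s^\top N_s^\top\theta_s=\theta^\top\zeta_t .$$

Write $\xi_s^\Delta=\xi_s+N_s^\top\theta_s+\eta_s$. We bound $\eta_s$ in three cases.

- For $s>k+1$, equations (3) and (6) and Lemma 3 give $|\eta_s|\le j_s(q)|\theta_s|$.
- For $s=k+1$, the second block obeys the same bound. The first block equals $A_{k+1}S_k\theta_k/\lambda_w$.
- For $s\le k$, we have $\eta_s=-N_s^\top\theta_s$, so $|\eta_s|\le|\theta_s|$.

Since $|\theta_s|\le\rho_{s,t}|\theta|$, it follows that $\sum_s|\eta_s|\le\omega|\theta|$. Expanding the squares and using $|\xi_s|\le\chi_t$ yields
$$\Lambda_t\ge-\theta^\top\zeta_t-\chi_t\omega|\theta|-\tfrac12(1+\omega)^2|\theta|^2 .$$
The claim follows from $|\theta|\le q$. ∎

## VI. Theoretical Guarantees

### A. Consistency

**Theorem 1.** *For system (1) under Assumptions 1 and 2, GP-SKF is $\delta$-consistent up to $T=\infty$. With the finite-horizon budgets, it is $\delta$-consistent up to that horizon.*

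*Proof.* We average likelihood ratios, following the method of mixtures [16]. Averaging exponentials over directions is also used in [7].

Let $W_t$ be the average of $\exp\Lambda_t(\Delta^{\theta,0})$ over $\theta$ uniform in $z_t\mathbb B$. Lemma 4 gives $\mathbb EW_t=1$. By Lemma 2 and Markov's inequality, the event
$$\mathcal G=\mathcal M\cap\{|\xi_t|\le\chi_t\text{ and }W_t<1/\delta_t\text{ for all }t\}$$
has probability at least $1-\delta/2-2\sum_t\delta_t\ge1-\delta$.

Work on $\mathcal G$, and suppose that $x_s\in\hat X_s$ for $1\le s<t$. Then $\mathcal I_t$ holds. Put $\kappa=\omega_t(\chi_t+z_t+\omega_tz_t/2)$.

Suppose that $|\zeta_t|\ge z_t+2\kappa$, and let $e=\zeta_t/|\zeta_t|$. Every $\theta\in-(z_t-1)e+\mathbb B$ satisfies $|\theta|\le z_t$ and $-\theta^\top e\ge z_t-2\ge|\theta|/2$. For these $\theta$, Lemma 5 gives
$$\Lambda_t(\Delta^{\theta,0})\ge-z_t\theta^\top e-\tfrac12|\theta|^2=\tfrac12z_t^2-\tfrac12|\theta+z_te|^2\ge\tfrac12z_t^2-2 .$$
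They fill a fraction $z_t^{-n_x}$ of $z_t\mathbb B$. By (2), $W_t\ge1/\delta_t$, which is a contradiction.

Lemma 3 now gives $|\tilde x_t|\le z_t+2\kappa+b_t=R_t$. Hence $x_t\in\hat X_t$, and induction completes the proof. ∎

### B. Size of the Estimates

The remaining results need more structure. Fix a Borel operating region $\mathcal X$, and let $\mathcal X^+=\mathcal X+\mathbb B$.

**Assumption 3.** There are numbers $D\ge1$ and $\lambda,\bar\epsilon>0$, and an integer $K\ge1$, such that the following hold for all controls.

(i) We have $\lambda/D\le\lambda_w,\lambda_v\le\lambda$, and $\|\nabla d\|,\|\nabla h\|\le D$ on $\mathcal X^+$. Also $L(x,r)\le D$ whenever $x+r\mathbb B\subset\mathcal X^+$.

(ii) The linearization is uniformly detectable. That is, for every noise-free orbit $x^\circ_i=d_i(x^\circ_{i-1})$ starting in $\mathcal X$, and every solution of $\dot x_i=\nabla d_i(x^\circ_{i-1})\dot x_{i-1}$,
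$$|\dot x_K|\le\tfrac14|\dot x_0|+D\sum_{i=1}^K|\nabla h_i(x_i^\circ)\dot x_i| .$$

(iii) Both error bars are at most $\bar\epsilon$ on $\mathcal X^+$, and the filter uses $\tau=\sqrt{\bar\epsilon}$.

Condition (ii) concerns the true system. It allows unstable dynamics and partial observations.

Fix a finite $T$, which the filter need not know. Define
$$z=\sqrt{2\ln(T/\delta)},\qquad\Gamma=\frac{\ln z}{z}+\frac{\bar\epsilon}{\lambda}+\lambda z^2,\qquad
\mathcal G_t=\mathcal G\cap\{x_0,\dots,x_t\in\mathcal X\}.$$
Positive constants $c,C$ may change from line to line. They depend only on $D,K,n_x,n_y$.

**Theorem 2.** *Let Assumptions 1–3 hold and let $z\ge4$. There are constants $c_0>0$ and $\bar\rho\in(0,1)$, depending only on $D,K,n_x,n_y$, with the following property. If*
$$r_0+\lambda z+\sqrt{\bar\epsilon}\le c_0, \tag{7}$$
*then for $1\le t\le T$, on $\mathcal G_t$,*
$$c\lambda^2I\preceq P_t\preceq C\lambda^2I,\qquad R_t\le z+C\Gamma+C\bar\rho^{\,t}r_0/\lambda,\qquad r_t\le C(\lambda z+\bar\epsilon+\bar\rho^{\,t}r_0).$$
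*Moreover, $\rho_t\le\bar\rho$, $\|A_t\|\le C$, and for $0\le q\le c/\lambda$,*
$$b_t\le C\Gamma+C\bar\rho^{\,t}r_0/\lambda,\qquad\omega_t(q)\le C(\sqrt{\bar\epsilon}+\lambda z+\lambda q+\bar\rho^{\,t}r_0). \tag{8}$$

The proof is in the Appendix. Condition (7) permits horizons as long as $\delta\exp(c/\lambda^2)$.

### C. A Lower Bound for Every Consistent Estimator

Let $t_0$ be the first $t\ge1$ with $\bar\rho^{\,t}r_0\le\lambda/z$. For $t_0\le t\le T$, Theorem 2 gives $\hat X_t\subset E_t(z+C\Gamma)$ on $\mathcal G_t$.

We compare this with any other estimator run on the same data. The competitor may know $g$, $h$ and $x_0$, and it need only be consistent for this one system. A compact nonconvex estimate is covered through its convex hull.

**Theorem 3.** *Assume the hypotheses of Theorem 2, with $c_0$ sufficiently small. Let $X'_t$ be nonempty compact convex estimates that are $\delta$-consistent up to $T$. Let $\mathcal G'$ be the event that they cover the state at all these steps. For every $R\in[0,z]$,*
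$$\sum_{t=t_0}^T\Pr\big[\mathcal G_t\cap\mathcal G'\cap\{E_t(R)\not\subset X'_t\}\big]\le\delta\exp\big(R^2/2+Cz\Gamma\big). \tag{9}$$
*In particular, there is a constant $C'$ such that the sum is at most $T/z^2$ whenever $R=z-C'\Gamma\ge0$.*

*Proof.* If $\Gamma\ge z$, the right side of (9) is at least $T$ for $C\ge1/2$. So assume $\Gamma<z$. By Theorem 2, there is a constant $Q$ such that $R_t+2z\le q:=Qz$ on $\mathcal G_t$ for $t\ge t_0$. Decrease $c_0$ so that (8) applies to this $q$.

Fix $t\in[t_0,T]$, and let $\mathcal B_t$ be the event in (9). Put
$$m=\big\lceil2\ln z/\ln(1/\bar\rho)\big\rceil,\qquad k=\max(t-m,0).$$

*Step 1: a direction in which the competitor is narrow.* If $E_t(R)\not\subset X'_t$, strict separation gives a unit vector $e$ with
$$\max_{x\in X'_t}e^\top S_t^{-1}(x-\hat x_t)<R. \tag{10}$$
This condition is open in $e$. Choose the first such vector in a fixed dense sequence on the sphere, and take $e=e_1$ if there is none. Then $e$ is $\mathcal Y_t$-measurable. Put $\pi=e^\top\tilde x_t$. On $\mathcal B_t$ we have $-R_t\le\pi<R$.

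*Step 2: the cost of a shift.* On $\mathcal G_t$, the truncation terms in Lemma 5 vanish if $k=0$. Otherwise they are at most $C\bar\rho^{\,m}\le Cz^{-2}$. By (8),
$$\omega\le C(z^{-2}+\sqrt{\bar\epsilon}+\lambda z).$$
Thus $\omega\le C$. Since $2z\sqrt{\bar\epsilon}\le\bar\epsilon/\lambda+\lambda z^2$, we also have $z\omega\le C\Gamma$. Finally, $b_t\le C\Gamma$. For $0\le a\le q$, Lemmas 3 and 5 therefore give
$$\Lambda_t(\Delta^{ae,k})\ge-a\pi-\tfrac12a^2-Cz\Gamma\ge-\tfrac12(a+\pi)^2-Cz\Gamma. \tag{11}$$

*Step 3: the shift creates a miss.* Let $F_t$ be the indicator that $x_s\in X'_s$ for $1\le s\le k$ and $x_t\notin X'_t$. On $\mathcal B_t$, the interval $[R-\pi,\,R-\pi+1/z]$ lies in $[0,q]$.

For $a$ in this interval, the shift $\Delta^{ae,k}$ moves $x_t$ outside $X'_t$, by (10). It changes neither the states up to time $k$ nor the estimates. Hence $F_t=1$ on the shifted path. Apply Lemma 4, average over $a\in[0,q]$, and use (11):
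$$\mathbb EF_t\ge\frac1{qz}\exp\big(-R^2/2-2-Cz\Gamma\big)\Pr[\mathcal B_t].$$

*Step 4: summation.* If $F_t=1$, the competitor's first miss occurs in $(t-m,t]$. On any path this holds for at most $m$ values of $t$, and on $\mathcal G'$ it holds for none. Thus $\sum_t\mathbb EF_t\le m\delta$. Since $z\Gamma\ge\ln z$, the factor $mqz\exp(2)$ is at most $\exp(Cz\Gamma)$. This proves (9).

For $R=z-C'\Gamma\ge0$, we have $R^2\le z^2-C'z\Gamma$. With $C'=2C+4$, the right side of (9) is at most $T\exp(-2z\Gamma)\le T/z^2$. ∎

Consider the steps after $t_0$ and before the state leaves $\mathcal X$. Outside an event of probability at most $2\delta$, and apart from at most $T/z^2$ such steps in expectation,
$$\hat X_t\subset E_t(z+C\Gamma)\qquad\text{and}\qquad E_t(z-C'\Gamma)\subset X'_t,$$
provided $C'\Gamma\le z$. The ratio of the two scales tends to one when $z\to\infty$, $\lambda z\to0$ and $\bar\epsilon=o(\lambda z)$. Because this comparison is by inclusion, it applies at once to volume, diameter and every directional width.

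### D. The Cost of Epistemic Uncertainty

Let $\mathcal X=[-1,1]^{n_x}$, $\mathcal U=[-1,1]^{n_u}$ and $p=n_x+n_u$. Take $r_0=0$, and let all noise levels, including the training noise, equal $\lambda$. Fix $\nu>2$. Up to equivalence of norms, the Matérn RKHS is the Sobolev space $\mathcal H=H^{\nu+p/2}(\mathbb R^p)$.

Let $\mathcal S$ be the class of systems that satisfy Assumptions 2 and 3(i)–(ii), and whose components of $g,h$ have $\mathcal H$-norm at most $B$. Constants may now also depend on $B,\nu,p$.

**Theorem 4.** *Let $n,z\ge C$ and $\lambda z\le c$.*

*(a) Suppose that $n\le(T/\delta)^D$, and let $k$ be an integer with $1\le k\le n/C$. There is a fixed design of at most $n$ samples, and a learner, such that Assumptions 1 and 3(iii) hold on $\mathcal S$ with*
$$\bar\epsilon=C\big((k/n)^{\nu/p}+\lambda z/\sqrt k\big).$$
*For $k=1$, GP-SKF with this learner has $r_t\le C(\lambda z+n^{-\nu/p})$ on $\mathcal G_t$, for $t\le T$.*

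*(b) Fix any $n$ training inputs, and any estimator with nonempty compact convex values that is $\delta$-consistent up to $T$ on all of $\mathcal S$. On some system in $\mathcal S$, its width along $e_1$ is at least*
$$2(z-C\Gamma_0)\sqrt{(P_t)_{11}}+c\,n^{-\nu/p},\qquad\Gamma_0=\frac{\ln z}{z}+\lambda z^2,$$
*except at an expected fraction of at most $4\delta+2/z^2$ of the steps $t\le T$. Here $P_t$ is computed from the exact model.*

*Proof.* (a) Sample each point of a regular grid of $\lfloor(n/k)^{1/p}\rfloor^p$ points in $\Omega=[-2,2]^p$ exactly $k$ times. With probability at least $1-\delta/2$, every componentwise average is within
$$\lambda\sqrt{2\ln(4n(n_x+n_y)/\delta)/k}\le C\lambda z/\sqrt k$$
of the truth. For each component, take the function of least $\mathcal H$-norm that fits the averages to this tolerance. On the stated event, its norm is at most $B$.

The sampling inequality of Wendland and Rieger [17] states that, for a finite set $X\subset\Omega$ with sufficiently small fill distance $\ell$,
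$$\sup_\Omega|\psi|\le C\big(\ell^\nu\|\psi\|_{\mathcal H}+\max_X|\psi|\big).$$
Apply it to the learning error to obtain $\bar\epsilon$. Outside $\Omega$, Sobolev embedding gives a constant error bar. Theorem 2 gives the radius bound.

(b) We hide a translation of the state in a gap of the design. Let $\alpha\le1/4$ be a small positive constant. By the pigeonhole principle, $[-\alpha,\alpha]^p$ contains an open cube with no training input and with side $\ell$ of order $n^{-1/p}$. Call its center $(x^*,u^*)$.

Let $\varphi_\ell$ be a rescaled smooth bump supported in this cube and equal to one on the concentric cube of half the side. Then $\|\varphi_\ell\|_{\mathcal H}\le C\ell^{-\nu}$. Let $\varphi$ be a fixed smooth cutoff equal to one on $\Omega$. Take $f=0$, $x_0=x^*$, $u_t\equiv u^*$, and
$$g^a=\varphi\,x^*+a\varphi_\ell e_1,\qquad h^a=\alpha\big(\varphi\,e_1^\top x-a\varphi_\ell\big)e_1,\qquad a\in\{0,a_1\},\quad a_1=c_1\ell^\nu .$$
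For small $\alpha$ and $c_1$, all component norms are at most $B$. By Sobolev embedding, the Jacobians and their Lipschitz constants are also at most $1/4$. Both systems therefore belong to $\mathcal S$.

Run GP-SKF on each system with its exact model and $\bar\epsilon=\lambda^2$, so that $\Gamma\le2\Gamma_0$ and $t_0=1$. Use the same noises and auxiliary randomization for both systems. Their training data coincide.

First suppose that $\lambda z\le c_2\ell$, with $c_2$ small. On the event that $|\xi_t|\le\chi_t$ for all $t\le T$, induction shows the following:

- All states and evaluation points stay in $\mathcal X$ and in the region where $\varphi_\ell=1$.
- In both filters, $A_t=0$ and $H_t=\alpha e_1e_1^\top$.
- The measurements and the matrices $P_t$ coincide.
- For $t\ge1$, both $x_t$ and $\hat x_t$ differ between the systems by $a_1e_1$.

The competitor therefore reports the same sets on both systems. Apply Theorem 3 to each. Apart from the stated exceptions, the reported set contains $E_t(z-C\Gamma_0)$ and its translate by $a_1e_1$. This gives the width bound.

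If $\lambda z>c_2\ell$, apply Theorem 3 to the system with $a=0$, whose state stays in $\mathcal X$ up to time $T$ on $\mathcal G$. In this case $n^{-\nu/p}\le C(\lambda z)^2\le C\lambda\Gamma_0$. Since $(P_t)_{11}\ge c\lambda^2$, the last term of the claimed bound is absorbed by increasing $C$. ∎

Under these conditions, and for $\delta\le1/10$, the optimal worst-case radius thus has order $\lambda z+n^{-\nu/p}$.

The theorem also gives a sample-size threshold as $z\to\infty$ and $\lambda z\to0$. If $n(\lambda z)^{p/\nu}\to\infty$, take $k$ to be the integer part of its square root. Then $\bar\epsilon=o(\lambda z)$, and learning costs nothing to first order. If $n(\lambda z)^{p/\nu}$ stays bounded, part (b) rules this out for every fixed design and every estimator.

## VII. Example and Result

We compare the two filters analytically on the scalar system $d(x)=h(x)=x$, with known $x_0$. Both filters receive the exact model.

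For GP-SKF, the error bars and $L$ vanish, so $R_t=z_t$. The increasing map
$$P\mapsto\big((P+\lambda_w^2)^{-1}+\lambda_v^{-2}\big)^{-1}$$
preserves $[0,\lambda_w\lambda_v]$. The half-width is therefore at most $z_t\sqrt{\lambda_w\lambda_v}$.

GP-ZKF encloses the noises in intervals of half-widths $W\ge\lambda_wz$ and $V\ge\lambda_vz$. With any gain $\kappa$, its correction turns a previous half-width $r$ into
$$|1-\kappa|(r+W)+|\kappa|V\ge\min(r+W,V).$$
Its further intersection with an a priori state box has the same form. That box encloses the states reachable under the bounded process noise, so its half-width is at least $TW$. By induction, GP-ZKF has half-width at least $\min(tW,V)$.

For $\lambda_v/\lambda_w\le t\le T$, GP-ZKF is therefore wider by a factor of at least
$$(z/z_t)\sqrt{\lambda_v/\lambda_w},$$
which can be arbitrarily large. For $T=1000$, $\delta=0.05$ and $\lambda_v=100\lambda_w$, the finite-horizon budgets give $z_t\le5.5$, while $z\ge4.45$. The factor then exceeds eight.

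## VIII. Conclusion and Future Work

GP-SKF extends the guarantee of [1] to infinite horizons and output feedback. For smooth detectable systems with small uncertainty, its sets are asymptotically smallest, in the sense of Theorem 3, when $\Gamma=o(z)$. When model error dominates, we have proved only worst-case optimality of the order, on the Matérn class of Theorem 4.

The size results are local and need comparable noise levels. We do not claim that GP-SKF is tighter than GP-ZKF on every instance, and we have not tested it on a robot. Large initial sets, non-Gaussian noise and the sharp constant for the epistemic term remain open.

## Appendix: Proof of Theorem 2

The argument is a local bootstrap of the kind used in EKF stability theory [3].

For $s\le T$, either choice of budgets gives $1/\delta_s\le Cz^4\exp(z^2/2)$. Substituting $q=z+C\ln z/z$ in (2), with $C$ large, shows that
$$z_s\le z+C\ln z/z,\qquad\chi_s\le Cz .$$

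Work on $\mathcal G_t$. Suppose that $r_s\le\varrho$ for all $s<t$, where $c_0\le\varrho$ and $\varrho$ is a small constant. The constants in Steps 1–3 do not depend on $\varrho$ or $c_0$.

*Step 1: linearization errors.* Let $1\le s\le t$. By Theorem 1, $\hat x_{s-1}$ is within $\varrho$ of $\mathcal X$. Hence $\|A_s\|\le C$. For $r\le1/2$, we have $G_1^d(r)\le C$, and $G^d_s(r)\le C(\sqrt{\bar\epsilon}+r)$ if $s\ge2$. It follows that
$$\bar r_s\le C(r_{s-1}+\bar\epsilon+\lambda z)\le1/4 .$$
By Lemma 3, $\bar x_s$ is within $\bar r_s$ of $\mathcal X$. Thus $\|H_s\|\le C$ and $G^h_s(r)\le C(\sqrt{\bar\epsilon}+r)$ for $r\le1/2$. Consequently,
$$a^d_s+a^h_s\le C\big(\bar\epsilon+\lambda^2z^2+r_{s-1}^2+r_0\mathbf 1_{s=1}\big). \tag{12}$$

*Step 2: covariance bounds.* The recursions give $P_s\succeq c\lambda^2I$ and
$$\|P_s\|\le\|\bar P_s\|\le C\|P_{s-1}\|+\lambda^2 .$$
In particular, $\|S_s\|\le C\lambda$ for $s\le K$.

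For $s>K$, follow the noise-free orbit $x_i^\circ$ from $x_{s-K}$ under the applied controls. Over $K$ steps it stays within $C\lambda z$ of the true states. For $s-K<i\le s$, the matrices $A_i$ and $H_i$ are therefore within $C\varrho$ of $\nabla d_i(x^\circ_{i-1})$ and $\nabla h_i(x^\circ_i)$.

Take a unit vector $\theta_s$, propagate it backward as in Lemma 5, and put $\Delta_i=S_i\theta_i$. By (4) and (6),
$$|\Delta_i-A_i\Delta_{i-1}|\le\lambda,\qquad|H_i\Delta_i|\le\lambda .$$
Let $\dot x_i$ solve the true linearization along the orbit, starting from $\Delta_{s-K}$. Comparing the two recursions over $K$ steps gives
$$|\Delta_i-\dot x_i|+|\nabla h_i(x_i^\circ)\dot x_i|\le C\big(\lambda+\varrho|\Delta_{s-K}|\big).$$
Detectability now yields
$$\|S_s\|\le(1/4+C\varrho)\|S_{s-K}\|+C\lambda .$$
For small $\varrho$ the coefficient is at most $1/2$. Thus $\|S_s\|\le C\lambda$ for all $s\le t$.

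It follows that $N_sN_s^\top\succeq\lambda_w^2S_s\bar P_s^{-2}S_s\succeq cI$. By (4), $\rho_s\le\rho$ for a constant $\rho\in[1/2,1)$.

*Step 3: the scale.* For $\lambda q\le c$, Steps 1 and 2 give
$$\omega_t(q)\le C\sum_{s=1}^t\rho^{t-s}\big(\sqrt{\bar\epsilon}+\lambda z+\lambda q+r_{s-1}\big). \tag{13}$$
In particular, $\omega_t\le C\varrho\le1$. Insert (12) and (13) in (5), and bound products by sums of squares:
$$\lambda b_t\le\lambda(R_t-z_t)\le C\Big(\bar\epsilon+\lambda^2z^2+\rho^tr_0+\sum_{s=1}^t\rho^{t-s}r_{s-1}^2\Big). \tag{14}$$
Hence, for a constant $C_1\ge1$,
$$r_t\le C_1\Big(\lambda z+\bar\epsilon+\rho^tr_0+\varrho\sum_{s=1}^t\rho^{t-s}r_{s-1}\Big). \tag{15}$$

*Step 4: induction.* Put $\bar\rho=(1+\rho)/2$. Choose $\varrho\le(1-\rho)/(4C_1)$, and then $c_0\le\varrho/(2C_1)$. We claim that
$$r_s\le2C_1(\lambda z+\bar\epsilon+\bar\rho^{\,s}r_0)\le\varrho. \tag{16}$$
The second inequality follows from (7), and the first holds at $s=0$. If (16) holds for $s<t$, then
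$$\sum_{s=1}^t\rho^{t-s}r_{s-1}\le\frac{4C_1}{1-\rho}\big(\lambda z+\bar\epsilon+\bar\rho^{\,t}r_0\big),$$
and (15) gives (16) at $s=t$. This closes the induction.

Finally, (16) implies $r_s^2\le C(\lambda^2z^2+\bar\epsilon+\bar\rho^{\,s}r_0)$. Substituting this in (14) bounds $R_t$ and $b_t$. Substituting (16) in (13) bounds $\omega_t(q)$. ∎
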